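# On the Sample Complexity of Controlling Maximal Local Disparity

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk score is usually thresholded by users whose costs are unknown at training time. The maximal local disparity $\mathrm{MCDP}(\epsilon)$ of Jin, Li and Feng (2024) asks that a nearly fair threshold exist within distance $\epsilon$ of every threshold. We determine how much data it takes to learn under this requirement. Given $k$ groups and a class of VC dimension $d$, we seek one score that satisfies $\mathrm{MCDP}(\epsilon)\le\alpha$ on the population and is, at every threshold, within $\gamma$ of the best $\alpha$-fair classifier for that threshold alone. For equally likely groups and small $\gamma$, the sample complexity is
$$\widetilde\Theta\left(\frac{d+k}{\gamma^2}+k\min\left\{\alpha^{-2},\ \big(\gamma\epsilon\alpha^{k-2}\big)^{-\frac{2}{k-1}}\right\}\right).$$
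The formula has two consequences. (i) Competing with separately trained fair classifiers at all thresholds costs essentially no more data than learning one classifier. (ii) Local disparity can be driven below the usual $n^{-1/2}$ rate. It can be made exactly zero for two groups, and its optimal rate is $n^{-(k-1)/(2k-4)}$ for $k\ge3$. The upper bound rests on an uncrossing theorem for fair classifiers and on a data-free random perturbation of the score. The perturbation also applies to equalized odds and to models that do not observe the sensitive attribute.

## 1. Introduction

Scores used in lending, hiring and medicine are often built by one party and turned into decisions by many others. Each user picks a threshold that reflects its own costs. A score that treats groups equally on average can treat them very differently at a particular threshold, which has motivated distributional measures of demographic parity (Agarwal et al., 2019; Chen & Wu, 2020; Han et al., 2023).

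Jin et al. (2024) proposed to measure the worst *local* disparity. Their metric $\mathrm{MCDP}(\epsilon)$ takes the smallest gap in acceptance rates within the $\epsilon$-neighborhood of a threshold, and then the largest such value over all thresholds. They showed how to compute it, estimated it for a fixed model, and gave a training method that works well empirically. They did not give a guarantee for the trained model, and they left multiple groups and equalized odds to future work.

We study the resulting learning problem under a demanding accuracy requirement: every user should do nearly as well as if a fair classifier had been trained for that user's costs alone. One might expect the attainable disparity to be of order $n^{-1/2}$, since acceptance rates cannot be estimated more precisely. This is true for $\epsilon=0$ and false for every $\epsilon>0$.

A toy example shows why. For two groups, suppose that the signed gap in acceptance rates is an unknown continuous function of the threshold, bounded by $\nu$. Add to it a zigzag of amplitude $\nu$. The sum must vanish once in every period, whatever the unknown function is. With $k$ groups the gap is a point moving in $\mathbb R^{k-1}$, and the perturbation has to search for it. The accuracy that may be sacrificed limits the length of the search. This leads to Table 1.

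**Table 1.** The smallest $\mathrm{MCDP}(\epsilon)$ attainable from $n$ samples at a fixed small excess risk, up to logarithmic factors.

| | $k=2$ | $k=3$ | $k=4$ | general $k\ge3$ |
|---|---|---|---|---|
| $\epsilon=0$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| fixed $\epsilon\in(0,1/6]$ | $0$ | $n^{-1}$ | $n^{-3/4}$ | $n^{-(k-1)/(2k-4)}$ |

Our contributions are the following.

- We give upper and lower bounds on the sample complexity that match, up to logarithms, jointly in $d,k,\alpha,\gamma$ and $\epsilon$.
- We prove an uncrossing theorem that lets arbitrary fair classifiers be merged into one fair score, with no assumption on the distribution.
- We give a data-free transformation that turns small $\mathrm{MCDP}(0)$ into much smaller $\mathrm{MCDP}(\epsilon)$ for any finite system of linearly independent parity constraints.
- We combine these into an algorithm that makes $O(1/\gamma)$ calls to single-threshold fair empirical risk minimization and otherwise runs in polynomial time.

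## 2. Preliminaries

### 2.1. Scores, Disparity and Risk

Let $(X,S,Y)$ take values in $\mathcal X\times[k]\times[0,1]$, where $k\ge2$. Write $Z=(X,S)$ and $p_s=\mathbb P(S=s)>0$. A *classifier* is a measurable function $g(z)\in[0,1]$, read as a probability of acceptance. Its acceptance rates and disparity are
$$r_s(g)=\mathbb E[g(Z)\mid S=s],\qquad \Delta(g)=\max_s r_s(g)-\min_s r_s(g).$$
We call $g$ *$\alpha$-fair* if $\Delta(g)\le\alpha$.

A *score* $f$ assigns to each $z$ a possibly random value in $[0,1]$. Thresholding at $t$ gives the classifier $f_t(z)=\mathbb P(f(z)>t)$. Conversely, any family $(f_t)$ that is continuous and nonincreasing in $t$, with $f_0=1$ and $f_1=0$, defines a score. The maximal local disparity is
$$\mathrm{MCDP}(f;\epsilon)=\sup_{t_0\in[0,1]}\ \inf_{t\in[0,1]:\,|t-t_0|\le\epsilon}\Delta(f_t).$$
For $k=2$ this is the metric of Jin et al. (2024). For larger $k$, the same threshold must serve all groups.

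A user with cost parameter $t$ has risk
$$R_t(g)=\mathbb E\big[(t-Y)_+\,g(Z)+(Y-t)_+\,(1-g(Z))\big]=\mathbb E[(t-Y)g(Z)]+\mathbb E(Y-t)_+ .$$
For binary $Y$, a false positive costs $t$ and a false negative costs $1-t$. Proper losses are mixtures of these risks (Schervish, 1989; Ehm et al., 2016). For example, $\mathbb E(f(Z)-Y)^2=2\int_0^1R_t(f_t)\,dt$.

Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension $d\ge1$, under the usual measurability conventions. Competitors may use group-wise post-processing (Hardt et al., 2016) and mixing (Agarwal et al., 2018). Thus we set
$$\mathcal H^+=\big\{(x,s)\mapsto\chi_s(h(x)):\ h\in\mathcal H,\ \chi_1,\dots,\chi_k:\{0,1\}\to\{0,1\}\big\},\qquad \mathcal G=\operatorname{conv}\mathcal H^+,$$
$$\mathrm{OPT}_t=\inf\{R_t(g):g\in\mathcal G,\ \Delta(g)\le\alpha\}.$$
We call a score $f$ **successful** if
$$\mathrm{MCDP}(f;\epsilon)\le\alpha\qquad\text{and}\qquad R_t(f_t)\le\mathrm{OPT}_t+\gamma\quad\text{for all }t\in[0,1].\tag{1}$$
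The fairness requirement has no slack. The competitor may change arbitrarily with $t$, so the competitors need not be thresholds of any one score.

### 2.2. Discussions about Previous Guarantees

**Limits of single-loss training.** Agarwal et al. (2019) learn under a Kolmogorov–Smirnov constraint, which corresponds to $\epsilon=0$. Their guarantee concerns one loss chosen in advance and compares with the best fair score. The constraint may be violated by an amount that grows with the complexity of the class.

**Limits of uniform convergence.** Post-processing on a fresh sample removes this dependence on the class (Woodworth et al., 2017; Chzhen et al., 2020), but leaves a violation of order $n^{-1/2}$. The same order appears when parity is imposed at finitely many prescribed thresholds (Charpentier et al., 2026). These analyses bound the difference between empirical and true rates, so they cannot give a smaller disparity.

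**Summary.** Requirement (1) calls for a way to reconcile classifiers trained for different costs, and for a way to achieve parity more precisely than it can be measured.

## 3. The Sample Complexity of MCDP

We state the two main theorems, then the two tools behind the upper bound, and finally the algorithm. Proofs are in Appendix A.

### 3.1. Matching Upper and Lower Bounds

With the conventions $0^0=1$ and $1/0=\infty$, define
$$\Psi=\min\Big\{\alpha^{-2},\ \big(\gamma\epsilon\alpha^{k-2}\big)^{-2/(k-1)}\Big\}.$$

**Theorem 3.1 (Upper bound).** *There is an absolute constant $C$ with the following property. Let $\alpha,\epsilon\in[0,1]$, $\gamma\in(0,1]$, $\beta\in(0,1/2]$ and $p_*\in(0,1/k]$. Suppose that $\Psi<\infty$, and put $\Lambda=\log\frac{ek\Psi}{\gamma\beta}$. For every distribution with $\min_sp_s\ge p_*$, given*
$$n\ \ge\ C\left(\frac d{\gamma^2}+\frac{\Lambda^2}{p_*}\Big(\frac1{\gamma^2}+\Psi\Big)\right)$$
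*independent samples, Algorithm 1 returns a successful score with probability at least $1-\beta$.*

**Theorem 3.2 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal H$ be any class of VC dimension $d\ge2$, and let $\alpha\in[0,1]$, $\epsilon\in[0,1/6]$ and $0<\gamma\le1/(216k)$. Suppose that a possibly randomized learner using $n$ samples returns a successful score with probability at least $3/4$ for every distribution with binary labels and $p_1=\dots=p_k$. Then*
$$n\ \ge\ c_0\left(\frac{d+k}{\gamma^2}+k\Psi\right).$$
*In particular, no such learner exists if $\Psi=\infty$.*

**Remarks.** The following statements refer to equally likely groups and the range of Theorem 3.2.

① The class enters only through $d/\gamma^2$, with no logarithmic factor. This is the cost of learning one classifier with no fairness constraint.

② Exact local parity, meaning $\alpha=0$, is learnable if and only if $k=2$ and $\epsilon>0$. Its sample complexity is $\widetilde\Theta\big((d+\epsilon^{-2})/\gamma^2\big)$.

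③ Let $k\ge3$, and suppose that $n$ is large enough for the accuracy term. Up to logarithms, the smallest attainable $\alpha$ is
$$\sqrt{k/n}\ \cdot\ \min\left\{1,\ \left(\frac{\sqrt{k/n}}{\gamma\epsilon}\right)^{1/(k-2)}\right\}.$$
The neighborhood helps once $\gamma\epsilon$ exceeds the sampling error. For fixed $\epsilon>0$, one can therefore have both vanishing excess risk and disparity $o(n^{-1/2})$.

④ As the metric requires, Theorem 3.1 guarantees that a fair threshold *exists* in every neighborhood. Locating it takes further information about the population. Lemma A.6 shows that, in the worst case, the training sample alone cannot identify it to the same precision.

### 3.2. Uncrossing Fair Classifiers

The thresholds of a score are nested, while classifiers trained for different costs need not be. The next theorem nests them without looking at the labels.

**Theorem 3.3 (Uncrossing).** *Let $g_1,\dots,g_J$ be $\alpha$-fair classifiers, let $0\le t_1<\dots<t_J\le1$, and let $w_1,\dots,w_J>0$. There are $\alpha$-fair classifiers $q_1,\dots,q_J$ such that, almost surely,*
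$$q_1\ge\dots\ge q_J\qquad\text{and}\qquad\sum_jw_jq_j=\sum_jw_jg_j,$$
*and moreover $\sum_jw_jt_j\,\mathbb Eq_j\le\sum_jw_jt_j\,\mathbb Eg_j$.*

**Remarks.** The label enters $\sum_jw_jR_{t_j}(q_j)$ only through $\mathbb E[Y\sum_jw_jq_j]$ and a constant. Uncrossing therefore does not increase the weighted risk, whatever the conditional law of $Y$ is. Since the weights are arbitrary, a no-regret algorithm turns this into a guarantee at each threshold separately.

### 3.3. Sweeping through an Unknown Disparity

Our second tool works for general parity constraints. Let $P_i,P_i'$, for $i\in[m]$, be distributions on the model's input space. Define $B(g)\in\mathbb R^m$ by
$$B_i(g)=\mathbb E_{P_i}g-\mathbb E_{P_i'}g.$$
Let $\mathrm{MCDP}_B$ be defined as $\mathrm{MCDP}$, with $\|B(f_t)\|_\infty$ in place of $\Delta(f_t)$. Comparing each group with a reference group gives demographic parity with $m=k-1$ and equalized odds with $m=2(k-1)$.

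For $\kappa>0$, call functions $\varphi_1,\dots,\varphi_m$ *$\kappa$-steering* if $\sum_i|\varphi_i|\le1$ pointwise and
$$\Big\|B\Big(\sum_iv_i\varphi_i\Big)\Big\|_\infty\ge\kappa\|v\|_\infty\qquad\text{for all }v\in\mathbb R^m.$$

**Theorem 3.4 (Sweeping).** *Let $\epsilon,\omega\in(0,1]$, $\beta\in(0,1)$, $\nu>0$ and $0\le b\le\nu$. Put $L=1$ if $m=1$, and $L=\log\frac3{\epsilon\beta}$ otherwise. Suppose that $\varphi$ is $\kappa$-steering and*
$$L\,(64\nu/\kappa)^m\le\omega\epsilon\,b^{m-1}.\tag{2}$$
*Using only $\varphi$ and these parameters, one can draw a score $f^{\mathrm{sw}}$ with the following property. Let $f$ be any fixed score with $\mathrm{MCDP}_B(f;0)\le\nu$ and with $B(f_t)$ continuous in $t$. With probability at least $1-\beta$ over the draw, the mixture $f'_t=(1-\omega)f_t+\omega f^{\mathrm{sw}}_t$ satisfies $\mathrm{MCDP}_B(f';\epsilon)\le b$.*

**Remarks.** The mixture changes every risk $R_t$ by at most $\omega$. The draw is made once, and the resulting model is then frozen. No data are used, so the distributions may describe a shifted population, provided that it does not depend on the draw and satisfies the hypotheses.

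Steering functions exist exactly when the signed measures $P_i-P_i'$ are linearly independent, because this is when $B$ maps bounded functions onto $\mathbb R^m$. They need not use the sensitive attribute. For two groups, any classifier whose acceptance rates differ by at least $\kappa$ will do. It converts $\mathrm{MCDP}(0)\le\kappa\omega\epsilon/64$ into $\mathrm{MCDP}(\epsilon)=0$.

### 3.4. The Learning Algorithm

> **Algorithm 1: Learning with bounded MCDP**
>
> Set $\xi=\gamma/60$, $J=\lceil1/\xi\rceil$, $t_j=j/(J+1)$ and $\eta=\min\{\xi,\,1/(400\sqrt{\Lambda\Psi})\}$. Split the data into three parts of size $T=\lfloor n/3\rfloor$.
>
> 1. **Fit.** On the first part, for each $j\in[J]$, let $\hat g_j$ minimize the empirical risk $\hat R_{t_j}$ over the empirically $\alpha$-fair members of $\mathcal G$.
> 2. **Merge.** On the second part, use exponential weights to turn the $\hat g_j$ into nested classifiers.
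> 3. **Match.** On the third part, adjust the thresholds within each group so that the empirical disparity is at most $(\alpha-2\eta)_+$. Interpolate to obtain a score $f$.
> 4. **Sweep.** If $2\eta\le\alpha$, return $f$. Otherwise return the mixture of Theorem 3.4 with $\omega=\gamma/2$.

Appendix A.3 specifies Steps 2–4 in full.

**Computational Complexity.** Step 1 solves $O(1/\gamma)$ cost-sensitive fair classification problems over $\mathcal G$, of the type studied by Agarwal et al. (2018). The remaining steps take time polynomial in $n$ (Appendix B).

## 4. Related Work

**Fairness at All Thresholds.** Under exact parity, the optimal group-aware regressor is given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020), and its thresholds are optimal fair classifiers (Gaucher et al., 2023). These characterizations start from the Bayes predictor. Theorem 3.1 competes with an arbitrary VC class, at any tolerance. Its use of the attribute is essential for the accuracy requirement, since optimal attribute-blind classifiers need not be nested (Divol & Gaucher, 2024). Chzhen and Schreuder (2022) obtain exact parity on average over the training sample, whereas (1) concerns the model actually returned. Step 3 follows the two-stage approach of Woodworth et al. (2017) and the quantile matching of Chzhen et al. (2020).

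**One Predictor for Many Losses.** Omnipredictors (Gopalan et al., 2022) compete with a class under many losses at once. Without constraints, near-optimal rates are due to Okoroafor et al. (2025) and Gibbs and Tibshirani (2025). From the latter we take the plan of fitting one classifier per threshold and merging them through a game. Theorem 3.3 is what makes that game winnable under fairness constraints. Hu et al. (2023) and Globus-Harris et al. (2023) handle broader families of constraints, but each user must solve a separate post-processing problem. Here the user only applies a threshold.

**Combinatorial and Search Techniques.** The proof of Theorem 3.3 combines an exchange in the spirit of Ryser (1957) with the lattice reasoning of Topkis (1978). Finding a moving target by randomized search is a classical idea (Gal, 1979; Oliveira, 2012). To our knowledge, it has not previously been applied to disparity, and the rates for $\epsilon>0$ are new.

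## 5. Conclusions and Future Work

We determined the sample complexity of learning one score that has bounded maximal local disparity and competes with the best fair classifier at every threshold. The neighborhood parameter was introduced to make the metric less sensitive to sharp changes in the score distribution. It turns out to change the minimax rate, by an exponent that depends on the number of groups.

Several questions remain. The bounds differ by a factor $O(\Lambda^2)$, and we have matched them only for equally likely groups with $\gamma=O(1/k)$ and $\epsilon\le1/6$. For equalized odds and for attribute-blind models, Theorem 3.4 gives upper bounds on disparity, but we have not determined the full sample complexity. Our scores are randomized, and the corresponding rates for deterministic scores on continuous features are open.

## Impact Statement

A small value of $\mathrm{MCDP}(\epsilon)$ says that parity can be restored by a small change of one common threshold. It does not certify the threshold in use. Theorem 3.4 shows that a model can be made to score zero on the metric while remaining unfair at individual thresholds. Audits should therefore also report $\mathrm{MCDP}(0)$ or the disparity at the deployed threshold.

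# Appendix

## A. Proofs

The letter $C$ denotes an absolute constant that may change between occurrences. For $a\in[0,1]$, let
$$K_a=\{\rho\in[0,1]^k:\max_s\rho_s-\min_s\rho_s\le a\}.$$
This set is closed and convex. It is also closed under coordinatewise maxima $\vee$ and minima $\wedge$, because both operations preserve each inequality $\rho_s\le\rho_{s'}+a$. We write
$$\|v\|_p=\sum_sp_s|v_s|,\qquad \operatorname{dist}(v,K_a)=\min_{\rho\in K_a}\|v-\rho\|_p.$$
We often use $|R_t(g)-R_t(g')|\le\mathbb E|g-g'|$.

### A.1. Proof of Theorem 3.3

Consider all tuples $(q_1,\dots,q_J)$ of $\alpha$-fair classifiers that satisfy
$$\sum_jw_jq_j=\sum_jw_jg_j\ \text{ a.s.},\qquad \sum_jw_jt_j\mathbb Eq_j\le\sum_jw_jt_j\mathbb Eg_j.$$
They form a nonempty closed convex subset of the Hilbert space with squared norm $\sum_jw_j\mathbb Eq_j^2$. Let $q$ be its element of minimal norm. We show that $q$ is nested.

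Fix $i<j$, and put $D=q_i-q_j$ and $W=w_i+w_j$. With $0/0=0$, define
$$\vartheta_s=\frac{(\mathbb E[D\mid S=s])_+}{\mathbb E[D_+\mid S=s]}\in[0,1],\qquad D'=\vartheta_SD_+ .$$
Let $q^\circ=(w_iq_i+w_jq_j)/W$. Replace $q_i$ and $q_j$ by
$$q_i'=q^\circ+\frac{w_j}WD',\qquad q_j'=q^\circ-\frac{w_i}WD'.$$
Both new values lie between $q_i$ and $q_j$, so they define classifiers. The weighted sum is unchanged.

Put $u=r(q_i)$ and $v=r(q_j)$. By construction, $\mathbb E[D'-D\mid S=s]=(v_s-u_s)_+$. Hence
$$r(q_i')=u+\frac{w_j}W(v-u)_+,\qquad r(q_j')=v-\frac{w_i}W(v-u)_+ .$$
The first vector is a convex combination of $u$ and $u\vee v$. The second is a convex combination of $v$ and $u\wedge v$. Both therefore belong to $K_\alpha$. The quantity $\sum_lw_lt_l\mathbb Eq_l$ changes by
$$\frac{w_iw_j}W(t_i-t_j)\sum_sp_s(v_s-u_s)_+\le0.$$
So the new tuple is feasible.

Finally, $w_iq_i^2+w_jq_j^2=W(q^\circ)^2+\frac{w_iw_j}WD^2$, and the same identity holds with primes on $q_i,q_j,D$. We have $|D'|\le|D|$, with strict inequality wherever $D<0$. Minimality forces $D\ge0$ almost surely. ∎

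### A.2. Proof of Theorem 3.4

We first construct a curve that finds a moving target in every time window.

**Lemma A.1 (Search).** *Let $\epsilon,\beta,L$ be as in Theorem 3.4. Suppose that $R>0$, $0\le\delta\le R$ and $L(32R)^m\le\epsilon\delta^{m-1}$. There is a random curve $c:[0,1]\to\mathbb R^m$, $1$-Lipschitz for $\|\cdot\|_\infty$ and with $c(0)=c(1)=0$, that has the following property. For every fixed continuous $e:[0,1]\to[-R,R]^m$, with probability at least $1-\beta$, every closed subinterval of length $\epsilon$ contains a point $t$ with $\|c(t)-e(t)\|_\infty\le\delta$.*

*Proof.* Divide $[0,1]$ into $\lceil2/\epsilon\rceil\le3/\epsilon$ equal blocks. Each has length at least $\epsilon/3$, and every interval of length $\epsilon$ contains one. In each block the curve makes some closed *passes* starting at the origin, and then waits at the origin.

If $m=1$, make the single pass $0\to R\to-R\to0$ at unit speed. It takes time $4R\le\epsilon/8$. By the intermediate value theorem, $c(t)=e(t)$ at some time during the pass.

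Now let $m\ge2$, so that $\delta>0$.

*One pass.* Let $\mathsf T:\mathbb R\to[-R,R]$ be a triangle wave with slopes $\pm1$ and period $4R$. For $i\in[m]$, draw $\psi_i$ uniformly from $[0,4R]$ and $v_i$ uniformly from $[0,1]$, all independently. Put $M=\lceil(R/\delta)^m\rceil$ and
$$c^l=\big(\mathsf T(\psi_i+l\delta v_i)\big)_{i\in[m]},\qquad l=1,\dots,M.$$
Move linearly from $0$ to $c^1$ in time $R$, from each $c^l$ to $c^{l+1}$ in time $\delta$, and from $c^M$ to $0$ in time $R$. This path is $1$-Lipschitz. Its duration is $2R+(M-1)\delta\le4R^m/\delta^{m-1}$.

The time of the visit to $c^l$ is deterministic, and hence so is the position $e^l$ of the target at that time. Choose intervals $I_{l,i}\subseteq[-R,R]$ of length $\delta$ containing $e^l_i$. Let $E_l$ be the event that $c^l_i\in I_{l,i}$ for all $i$. Since $c^l$ is uniform on the cube,
$$\mathbb P(E_l)=\mu:=(\delta/2R)^m.$$

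The phase $\psi_i+l\delta v_i$ modulo $4R$ is independent of $v_i$. Given this phase, the phase $h$ steps later is uniform on an interval of length $h\delta$. The set $\mathsf T^{-1}(I_{l+h,i})$ has measure $2\delta$ in each period. The conditional probability of landing in it is thus at most
$$\min\Big\{1,\ \frac{2\delta}{h\delta}\Big(\frac{h\delta}{4R}+1\Big)\Big\}\le\max\Big\{\frac\delta R,\ \min\Big\{1,\frac4h\Big\}\Big\}.$$
The coordinates are independent and $m\ge2$, so
$$\mathbb P(E_{l+h}\mid E_l)\le2^m\mu+\min\{1,16/h^2\}.$$
Let $N=\sum_l\mathbb I(E_l)$. Since $\sum_{h\ge1}\min\{1,16/h^2\}\le8$, we have
$$\mathbb EN=M\mu\ge2^{-m},\qquad \mathbb EN^2\le17M\mu+2^m(M\mu)^2.$$
By Cauchy–Schwarz, $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge1/(18\cdot2^m)$.

*Repetition.* Make $\lceil18\cdot2^mL\rceil\le19\cdot2^mL$ independent passes in each block. They take time at most $76\cdot2^mLR^m/\delta^{m-1}$. This is at most $\epsilon/3$, because $228\cdot2^m\le32^m$. All passes in a given block fail with probability at most $\exp(-L)=\epsilon\beta/3$. A union bound over the blocks finishes the proof. ∎

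*Proof of Theorem 3.4.* Let $A$ be the $m\times m$ matrix with columns $B(\varphi_i)$. Then $\kappa\|v\|_\infty\le\|Av\|_\infty\le2\|v\|_\infty$, so $A$ is invertible and $\kappa\le2$. Put
$$R=\frac\nu{\kappa\omega},\qquad\delta=\frac b{2\omega}\le R.$$
Condition (2) implies $L(32R)^m\le\epsilon\delta^{m-1}$. Draw $c$ from Lemma A.1 and set
$$f^{\mathrm{sw}}_t(z)=1-t+\sum_ic_i(t)\varphi_i(z).$$
The sum is $1$-Lipschitz in $t$ and vanishes at both endpoints. Thus $f_t^{\mathrm{sw}}(z)$ is continuous and nonincreasing from $1$ to $0$, and defines a score.

Since $B$ vanishes on constants,
$$B(f'_t)=\omega A\big(c(t)-e(t)\big),\qquad\text{where}\quad e(t)=-\frac{1-\omega}\omega A^{-1}B(f_t).$$
The function $e$ is continuous, does not depend on $c$, and takes values in $[-R,R]^m$. Each $\epsilon$-neighborhood in $[0,1]$ contains an interval of length $\epsilon$. With probability at least $1-\beta$, each neighborhood therefore contains a point $t$ with $\|B(f'_t)\|_\infty\le2\omega\delta=b$. ∎

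### A.3. Proof of Theorem 3.1

We analyze the four steps in order. Each is conditioned on the preceding steps having succeeded, and fails with probability at most $\beta/4$. Empirical quantities from the first part of the data carry hats. If a group is missing from the first or third part, the algorithm returns a constant score, and we count this as a failure.

**Lemma A.2 (Changing rates).** *For every $g\in\mathcal G$ and $\rho\in[0,1]^k$, there is $g'\in\mathcal G$ with $r(g')=\rho$ and $\mathbb E|g'-g|=\|\rho-r(g)\|_p$. The same holds under an empirical distribution in which every group occurs.*

*Proof.* In group $s$, mix $g$ with the constant $0$ if $\rho_s<r_s(g)$, and with the constant $1$ otherwise. Choose the proportion that gives rate $\rho_s$. The change has one sign within each group, which proves the identity. The class $\mathcal H^+$ is closed under replacing a classifier by a constant on one group, so $\mathcal G$ is closed under these mixtures. ∎

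**Lemma A.3 (Fit).** *With probability at least $1-\beta/4$, we have $\sum_s|\hat p_s-p_s|\le2\xi$ and, for all $j\in[J]$,*
$$R_{t_j}(\hat g_j)\le\mathrm{OPT}_{t_j}+8\xi,\qquad\operatorname{dist}(r(\hat g_j),K_\alpha)\le4\xi.$$

*Proof.* The growth function of $\mathcal H^+$ is at most $4^k$ times that of $\mathcal H$. By Sauer's lemma, $\mathcal H^+$ has VC dimension $O(d+k)$. The VC bound and the contraction principle (Boucheron et al., 2005) give, with probability at least $1-\beta/8$,
$$\sup_{g\in\mathcal H^+}\max\big\{|\hat{\mathbb E}g-\mathbb Eg|,\ |\hat{\mathbb E}Yg-\mathbb EYg|\big\}\le C\sqrt{\frac{d+k+\log(1/\beta)}T}\le\xi.$$
This extends to $\mathcal G$ by convexity. Every group occurs with probability at least $1-k\exp(-Tp_*)\ge1-\beta/8$.

If $g\in\mathcal G$ and $I\subseteq[k]$, then $g\,\mathbb I(S\in I)\in\mathcal G$. Separating positive and negative terms gives $\sum_s|\hat p_s\hat r_s(g)-p_sr_s(g)|\le2\xi$. Taking $g=1$ proves the bound on $\hat p$. Together, these two bounds give
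$$\|\hat r(g)-r(g)\|_p\le4\xi,\qquad\|\hat r(g)-r(g)\|_{\hat p}\le4\xi\qquad(g\in\mathcal G).$$
The distance bound follows because $\hat r(\hat g_j)\in K_\alpha$.

Let $g\in\mathcal G$ be $\alpha$-fair. Apply Lemma A.2 under the empirical distribution, with target $r(g)$. This gives an empirically $\alpha$-fair $g'\in\mathcal G$ with $\hat{\mathbb E}|g'-g|\le4\xi$. Hence $\hat R_{t_j}(\hat g_j)\le\hat R_{t_j}(g)+4\xi$. The empirical and true values of $\mathbb E[(t-Y)g]$ differ by at most $2\xi$ uniformly over $\mathcal G$. Therefore $R_{t_j}(\hat g_j)\le R_{t_j}(g)+8\xi$. ∎

**Specification of Step 2.** We use $M=J(1+2^k)$ tests: an accuracy test for each $j\in[J]$, and a fairness test for each $(j,\sigma)\in[J]\times\{\pm1\}^k$. The $T$ examples are processed in order. In each round, the probability $\pi$ of a test is proportional to $\exp(G\sqrt{2\log M/T})$, where $G$ is its total payoff so far. Put
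$$w_j=\pi(j),\qquad\lambda_{j,s}=\sum_\sigma\pi(j,\sigma)\sigma_s.$$
For each $j$, choose $\rho_j\in K_\alpha$ maximizing $\sum_s\hat p_s\lambda_{j,s}\rho_{j,s}$. For each $z=(x,s)$, let $q(z)$ minimize
$$\Phi(z,q)=\max_{y\in\{0,1\}}\sum_jw_j(t_j-y)\big(q_j-\hat g_j(z)\big)+\sum_j\lambda_{j,s}q_j$$
over $1\ge q_1\ge\dots\ge q_J\ge0$, breaking ties by a fixed rule. Then read the next example $(Z,Y)$ and assign the payoffs
$$\text{test }j:\ \ (t_j-Y)\big(q_j(Z)-\hat g_j(Z)\big),\qquad\quad\text{test }(j,\sigma):\ \ \sigma_S\big(q_j(Z)-\rho_{j,S}\big).$$
Let $\bar q_j$ and $\bar\rho_j$ be the averages over all rounds. Then $\bar q_1\ge\dots\ge\bar q_J$ and $\bar\rho_j\in K_\alpha$.

**Lemma A.4 (Merge).** *With probability at least $1-\beta/4$, for all $j\in[J]$,*
$$R_{t_j}(\bar q_j)\le\mathrm{OPT}_{t_j}+13\xi,\qquad\operatorname{dist}(r(\bar q_j),K_\alpha)\le5\xi.$$

*Proof.* By Lemmas A.2 and A.3, there are $\alpha$-fair classifiers $g_j$ with $\mathbb E|g_j-\hat g_j|\le4\xi$. Fix a round and condition on the past. Apply Theorem 3.3 to the $g_j$ with the current weights $w_j>0$, and call the result $q^*$. The algorithm need not know $g$ or $q^*$.

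Since $\sum_jw_j(q_j^*-g_j)=0$, the label cancels from $\sum_jw_j(t_j-y)(q^*_j-g_j)$. Thus, almost surely,
$$\Phi(Z,q(Z))\le\Phi(Z,q^*(Z))\le\sum_jw_jt_j(q_j^*-g_j)+\sum_jw_j|g_j-\hat g_j|+\sum_j\lambda_{j,S}q_j^* .$$
The first sum on the right has nonpositive expectation. The $\pi$-weighted payoff is affine in $Y\in[0,1]$, so it is at most $\Phi(Z,q(Z))-\sum_j\lambda_{j,S}\rho_{j,S}$. Its conditional expectation is therefore at most
$$4\xi\sum_jw_j+\sum_j\sum_sp_s\lambda_{j,s}\big(r_s(q_j^*)-\rho_{j,s}\big).$$
With $\hat p$ in place of $p$, each inner sum is nonpositive, because $r(q_j^*)\in K_\alpha$. This replacement changes the $j$th inner sum by at most $2\xi\sum_\sigma\pi(j,\sigma)$. Hence the weighted payoff has conditional expectation at most $4\xi$ in every round.

All payoffs lie in $[-1,1]$. The regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) says that the average payoff of any test exceeds the average weighted payoff by at most $\sqrt{2\log M/T}$. Apply the Azuma–Hoeffding inequality to each test and to the weighted payoff. With probability at least $1-\beta/4$, the average conditional expectation of every test's payoff is at most
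$$4\xi+C\sqrt{\log(M/\beta)/T}\le5\xi.$$
For test $j$ this average equals $R_{t_j}(\bar q_j)-R_{t_j}(\hat g_j)$. For the tests $(j,\sigma)$, its maximum over $\sigma$ equals $\|r(\bar q_j)-\bar\rho_j\|_p$. Both claims follow. ∎

**Specification of Step 3.** Put $\bar q_0=1$ and $\bar q_{J+1}=0$, and define $\bar q_\tau$ for real $\tau\in[0,J+1]$ by linear interpolation. Let $\tilde r_s(\tau)$ be the mean of $\bar q_\tau$ over group $s$ in the third part of the data. This function is continuous and nonincreasing from $1$ to $0$.

Let $a=(\alpha-2\eta)_+$. For $j\in[J]$, let $u_j$ be the smallest minimizer over $u\in[0,1-a]$ of
$$\sum_s\hat p_s\Big[\big(u-\tilde r_s(j)\big)_++\big(\tilde r_s(j)-u-a\big)_+\Big].\tag{3}$$
Let $\tilde\rho_{j,s}$ be $\tilde r_s(j)$ clipped to $[u_j,u_j+a]$. Then $\tilde\rho_j$ is a closest point to $\tilde r(j)$ in $K_a$ for the norm $\|\cdot\|_{\hat p}$. Define
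$$\tau_{j,s}=\min\{\tau:\tilde r_s(\tau)=\tilde\rho_{j,s}\},\qquad f_{t_j}(x,s)=\bar q_{\tau_{j,s}}(x,s).$$
Set $f_0=1$ and $f_1=0$, and interpolate linearly in $t$.

**Lemma A.5 (Match).** *The family $(f_t)$ defines a score. With probability at least $1-\beta/4$, for all $t\in[0,1]$,*
$$\Delta(f_t)\le\max\{\alpha,2\eta\},\qquad R_t(f_t)\le\mathrm{OPT}_t+28\xi.$$

*Proof.* The convex function (3) has right derivative
$$\sum_s\hat p_s\big[\mathbb I(\tilde r_s(j)\le u)-\mathbb I(\tilde r_s(j)>u+a)\big],$$
which is nondecreasing in $j$. Hence $u_j$ and $\tilde\rho_{j,s}$ are nonincreasing in $j$, and $\tau_{j,s}$ is nondecreasing. So $(f_t)$ is nested and defines a score.

By a Chernoff bound, with probability at least $1-\beta/8$, every group has at least $Tp_*/2\ge\log(16kJ/\beta)/(2\eta^2)$ examples. Given this, Hoeffding's inequality and a union bound show that, with probability at least $1-\beta/8$,
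$$|\tilde r_s(\tau)-r_s(\bar q_\tau)|\le\eta$$
for all $s$ and all integers $\tau$. Interpolation extends the bound to all real $\tau$. Thus $|r_s(f_{t_j})-\tilde\rho_{j,s}|\le\eta$, and $\Delta(f_{t_j})\le a+2\eta=\max\{\alpha,2\eta\}$. Convexity of $\Delta$ gives the same bound for all $t$.

Within each group, $f_{t_j}-\bar q_j$ has one sign. Therefore
$$\mathbb E|f_{t_j}-\bar q_j|=\|r(f_{t_j})-r(\bar q_j)\|_p\le2\eta+\|\tilde\rho_j-\tilde r(j)\|_p.$$
The norms $\|\cdot\|_p$ and $\|\cdot\|_{\hat p}$ differ by at most $2\xi$ on $[-1,1]^k$. Also, every point of $K_\alpha$ is within $\alpha-a\le2\eta$ of $K_a$, by clipping. Hence
$$\|\tilde\rho_j-\tilde r(j)\|_p\le4\xi+\operatorname{dist}(\tilde r(j),K_a)\le4\xi+\eta+5\xi+2\eta.$$
Since $\eta\le\xi$, we get $\mathbb E|f_{t_j}-\bar q_j|\le14\xi$, and so $R_{t_j}(f_{t_j})\le\mathrm{OPT}_{t_j}+27\xi$. This also holds at $t_0=0$ and $t_{J+1}=1$, where the risks are zero.

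For fixed $g$ and $g'$, the function $t\mapsto R_t(g)-R_t(g')$ is $1$-Lipschitz. The grid spacing is at most $\xi$. For $t\in[t_j,t_{j+1}]$, both $f_{t_j}$ and $f_{t_{j+1}}$ therefore have risk $R_t$ at most $\mathrm{OPT}_t+28\xi$. So does their convex combination $f_t$. ∎

*Proof of Theorem 3.1.* If $2\eta\le\alpha$, Lemma A.5 shows that $f$ is successful.

Otherwise $\alpha<2\eta\le\Psi^{-1/2}$, so the minimum defining $\Psi$ is its second term. With $m=k-1$, this means
$$\Psi^{-m/2}=\gamma\epsilon\alpha^{m-1}>\alpha^m.$$
It follows that $\alpha<\gamma\epsilon$, and then that $\Psi^{-1/2}\le\gamma\epsilon\le\epsilon$.

For $s\in[m]$, take $B_s(g)=r_s(g)-r_k(g)$ and $\varphi_s=\mathbb I(S=s)$. These functions are $1$-steering. Apply Theorem 3.4 with $\nu=2\eta$, $b=\alpha/2$, $\omega=\gamma/2$ and failure probability $\beta/4$. Since $1/\epsilon\le\sqrt\Psi$, we have $L^{1/m}\le\sqrt{2\Lambda}$. Condition (2) reads
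$$L^{1/m}\cdot128\eta\le\frac1{2\sqrt\Psi},$$
and it holds by the choice of $\eta$. Since $\Delta(g)\le2\|B(g)\|_\infty$, the returned score satisfies $\mathrm{MCDP}(f';\epsilon)\le\alpha$. Its excess risk at every threshold is at most $28\xi+\gamma/2\le\gamma$. ∎

### A.4. Proof of Theorem 3.2

**The term $(d+k)/\gamma^2$.** We use Assouad's standard argument. Put $\tau=16\gamma<1/4$, and let $x_0,x_1$ be two points shattered by $\mathcal H$. Consider two families of distributions, indexed by $\sigma\in\{\pm1\}^M$, in which $S$ is uniform and independent of $X$.

- For $M=d$, let $X$ be uniform on $d$ shattered points. The label has mean $\frac12+\sigma_i\tau$ at the $i$th point.
- For $M=k$, let $X$ be uniform on $\{x_0,x_1\}$. The label has mean $\frac12+(-1)^i\sigma_s\tau$ at $(x_i,s)$.

In both families the Bayes classifier $g^\sigma$ for $t=1/2$ belongs to $\mathcal H^+$ and has zero disparity. Hence $R_{1/2}(g)-\mathrm{OPT}_{1/2}=\tau\,\mathbb E|g-g^\sigma|$ for every classifier $g$. Success implies $\mathbb E|f_{1/2}-g^\sigma|\le1/16$. The expectation of this distance over training is therefore at most $5/16$.

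Flipping one coordinate of $\sigma$ replaces $g^\sigma$ by $1-g^\sigma$ on a cell of probability $1/M$, and these cells partition the support. Let $v$ be the largest total variation distance between the sample laws of two such neighbors. On the cell where they differ, their expected errors average at least $(1-v)/2$. Averaging over cells and over $\sigma$ gives $(1-v)/2\le5/16$, so $v\ge3/8$. Pinsker's inequality gives $v^2\le Cn\tau^2/M$. Thus
$$n\ge\max\{d,k\}/(C\gamma^2).\tag{4}$$

**The term $k\Psi$.** Put $m=k-1$. Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $I=[\frac12,\frac12+\gamma]$. Given $\theta$, let $S$ be uniform, let $Y$ given $S=s$ be Bernoulli$(\theta_s)$, and let $X=x_Y$. Probabilities below include this draw of $\theta$.

Some $h\in\mathcal H$ predicts $Y$ perfectly. Changing all its rates to $1/2$ by Lemma A.2 shows that $\mathrm{OPT}_t\le\gamma$. A successful score therefore has $\int_0^1R_t(f_t)\,dt\le2\gamma$.

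For a score $f$, put $a_s(t)=f_t(x_0,s)$ and $b_s(t)=1-f_t(x_1,s)$. These are nonincreasing and nondecreasing, respectively, and
$$R_t(f_t)=\frac1k\sum_s\big[t(1-\theta_s)a_s(t)+(1-t)\theta_sb_s(t)\big],$$
$$r_s(f_t)=a_s(t)+\theta_s\big(1-a_s(t)-b_s(t)\big).\tag{5}$$
Integrate the $a_s$ terms over $[0,\frac13]$ and the $b_s$ terms over $[\frac23,1]$. Since $\theta_s\in[\frac12,\frac23]$, every successful score satisfies
$$\sum_s\big[a_s(\tfrac13)+b_s(\tfrac23)\big]\le108k\gamma\le\tfrac12.\tag{6}$$
Condition (6) involves the score alone, and not $\theta$.

**Lemma A.6 (A short list rarely contains a fair threshold).** *Suppose that a learner outputs a score $f$ and a list $\mathcal T\subseteq[\frac13,\frac23]$ of at most $Q$ thresholds. For every $\zeta>0$,*
$$\mathbb P\Big(f\text{ satisfies (6) and }\min_{t\in\mathcal T}\Delta(f_t)\le\zeta\Big)\le Q\Big(C\zeta\big(\gamma^{-1}+\sqrt{n/k}\big)\Big)^m.$$

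*Proof.* Condition on the sample and on the learner's randomness. This fixes $f$ and $\mathcal T$, and the $\theta_s$ remain independent. Let $H_s$ be the supremum of the posterior density of $\theta_s$.

Suppose that (6) holds, and fix $t\in\mathcal T$. The coefficient of $\theta_s$ in (5) is at least $1/2$. Given $\theta_k$, the event $\Delta(f_t)\le\zeta$ therefore confines each $\theta_s$ with $s<k$ to an interval of length at most $4\zeta$. By a union bound, the conditional probability of the event in the lemma is at most $Q\prod_{s<k}(4\zeta H_s)$.

Now condition only on the group sizes $n_1,\dots,n_k$. The $H_s$ are then independent. By Bayes' formula,
$$\mathbb E[H_s\mid n_s]=\frac1\gamma\sum_{l=0}^{n_s}\ \sup_{\theta\in I}\binom{n_s}l\theta^l(1-\theta)^{n_s-l}.$$
For $l\le n_s/2$ the supremum is attained at the left endpoint of $I$, so these terms sum to at most $1$. The terms with $l\ge n_s(\frac12+\gamma)$ sum to at most $1$ for the same reason at the right endpoint. At most $\gamma n_s+1$ terms remain. Each is at most $C/\sqrt{n_s+1}$, by Stirling's formula and $I\subseteq[\frac12,\frac23]$. Hence
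$$\mathbb E[H_s\mid n_s]\le C(\gamma^{-1}+\sqrt{n_s}).$$
By the AM–GM and Cauchy–Schwarz inequalities, $\prod_{s<k}(\gamma^{-1}+\sqrt{n_s})\le(\gamma^{-1}+\sqrt{n/m})^m$. Since $m\ge k/2$, the lemma follows. ∎

It remains to extract a short list from a successful score. Assume (6). The function
$$V(t)=\sum_s\big(b_s(t)-a_s(t)\big)$$
is nondecreasing, and it increases by at most $108k\gamma$ on $[\frac13,\frac23]$. If $\epsilon>0$, this interval contains $\lfloor1/(6\epsilon)\rfloor\ge1/(12\epsilon)$ neighborhoods of radius $\epsilon$ with disjoint interiors. On one of them, call it $\mathcal W$, the increase of $V$ is at most $1296k\gamma\epsilon$. If $\epsilon=0$, take $\mathcal W=\{\frac12\}$.

Fix $\zeta>\alpha$. Partition $\mathcal W$ by the value of $\lfloor(V(t)-V(\min\mathcal W))/\zeta\rfloor$, and let $\mathcal T$ contain one point from each part. This list depends only on $f$, and
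$$|\mathcal T|\le1+1296k\gamma\epsilon/\zeta.$$
If $t$ and $t'$ lie in the same part, then for every $\theta$ and $s$,
$$|r_s(f_t)-r_s(f_{t'})|\le|a_s(t)-a_s(t')|+|b_s(t)-b_s(t')|\le|V(t)-V(t')|\le\zeta.$$
If $f$ is successful, some $t\in\mathcal W$ has $\Delta(f_t)<\zeta$. Its representative in $\mathcal T$ then has disparity at most $3\zeta$.

By (4), $\gamma^{-1}\le C\sqrt{n/k}$. Lemma A.6 therefore gives
$$\frac34\le\Big(1+\frac{1296k\gamma\epsilon}\zeta\Big)\big(C\zeta\sqrt{n/k}\big)^m.$$
Let $\zeta\downarrow\alpha$. Using $\Psi^{-m/2}=\max\{\alpha^m,\gamma\epsilon\alpha^{m-1}\}$, we obtain
$$\frac34\le1297k\,\Psi^{-m/2}\big(C\sqrt{n/k}\big)^m.$$
This is impossible if $\Psi=\infty$. Otherwise, take $m$th roots. Since $(1730k)^{1/(k-1)}$ is bounded by an absolute constant, we get $n\ge k\Psi/C$. Together with (4), this proves Theorem 3.2. ∎

## B. Computational Complexity

We count an evaluation of a fitted classifier $\hat g_j$ as one operation. Under the sample size of Theorem 3.1, the quantities $J$, $k$ and $\Psi$ are all $O(n)$.

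**Merging.** The total payoff of test $(j,\sigma)$ has the form $\sum_s\sigma_sG_{j,s}$, so its exponential weight factorizes over the groups. All the $w_j$ and $\lambda_{j,s}$ can thus be computed in $O(Jk)$ operations per round, without listing the $2^k$ sign vectors. Each $\rho_j$ and each value $q(z)$ solves a linear program with $O(k)$ or $O(J)$ variables. Evaluating $\bar q$ at a new point requires $T$ such programs.

**Matching.** This step evaluates $\bar q$ on $T$ points. It then minimizes and inverts piecewise linear functions of one variable.

**Sweeping.** When Step 4 perturbs the score, $1/\epsilon\le\sqrt\Psi$. For $k=2$ the curve has $O(1/\epsilon)$ linear pieces. For $k\ge3$, every piece of a pass lasts at least $\delta=\alpha/(2\gamma)$, and $1/\alpha\le\Psi$. In both cases the curve has $O(\Psi)=O(n)$ pieces.
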